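# A Controllability Test for Unique Factorization of Blocked Multidimensional Group Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granule factorization is extended from trellises to shift-invariant group codes on $\mathbb Z^d$, for every $d$ and every finite group alphabet, abelian or not. Such a code has an integer growth rate $q$, and its tail-biting version on a torus with $n$ sites has at least $q^n$ words. We prove that equality holds on every torus if and only if, after blocking, the code factors uniquely into translates of finite words representing $2^d$ granules. Equivalently, some blocking of the code is topologically conjugate to a full shift. The factorization can require arbitrarily large blocks, already for $d=2$ over $\mathbb Z_4$.

## I. Introduction

The structure of one-dimensional group codes is well understood. Kitchens [1] showed that every group shift is topologically conjugate to the product of a full shift and a finite system. Forney and Trott [2] built minimal encoders from granules. Koetter and Vardy [3] and Conti and Boston [4] proved factorization theorems for linear tail-biting trellises.

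Forney [5] extended unique factorization to tail-biting trellises over finite abelian groups. He also showed that the top granule is trivial exactly when a counting bound, the controllability test, is met with equality. He asked for an extension to non-trellis realizations, and suggested studying infinite systems through their finite covers, by group theory alone.

The abelian covers of a realization with $d$ independent cycles are the tail-biting versions of a group code on $\mathbb Z^d$. For $d\ge2$ the one-dimensional theory fails: Boyle and Schraudner [6] showed that even a linear code whose finite words are dense need not be conjugate to a full shift.

Our main result (Theorem 2) is that the counting test still decides factorization, up to blocking. For every $d$ and every finite group alphabet, a code passes the test on all tori if and only if some blocking of it factors uniquely into granules. Such a code has a one-to-one, periodically varying, finite-window encoder with a finite-window inverse. If the test fails, then the tail-biting codes have no encoders with uniformly bounded windows, of any rate.

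For codes over a field, the existence of invertible linear encoders is governed by the Quillen–Suslin theorem [7], [8]. For abelian alphabets, the closest recent work concerns quantum stabilizer codes [9], and in particular decompositions of CSS codes after blocking and the addition of ancillas [10]–[12]. These results rest on module theory. Here no ancillas are added, and the alphabet need not be abelian.

In Section II we define granule chains. In Section III we show that every group code has a time axis along which it is a well-behaved trellis code, with a controller memory that is bounded over all cylinders. In Section IV we prove the main theorem by induction on $d$, and apply it to realizations on graphs and to direct factors of full shifts.

### A. Preliminaries

Let $A$ be a finite group. A *group code* is a closed subgroup $C\le A^{\mathbb Z^d}$ that is invariant under all shifts $(\sigma^\gamma x)(\beta)=x(\beta-\gamma)$. We allow $d=0$. A word is *trivial* on a set if it equals $1$ there, and *finite* if it is trivial off a finite set.

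For $J\subseteq\mathbb Z^d$, the projection of $C$ onto $A^J$ is $C_{|J}$. The *cross-section* $C_{:J}$ is the normal subgroup of words that are trivial off $J$.

A *lattice* is a subgroup $\Lambda\le\mathbb Z^d$ of finite index $n(\Lambda)$. The *tail-biting code* $C[\Lambda]$ is the group of $\Lambda$-invariant words. *Blocking* by $\Lambda$ means keeping only the shifts in $\Lambda$. Recall that a continuous $\Lambda$-equivariant map between shift spaces has a finite window.

We use two standard facts.

1. Every decreasing sequence of group codes in $A^{\mathbb Z^d}$ is eventually constant [13].
2. Suppose that a closed subgroup of a product of nonabelian finite simple groups projects onto every factor. Then it is a product of diagonal subgroups, one for each class of a unique partition of the index set. Here a diagonal subgroup projects isomorphically onto each factor in its class. This is Scott's lemma [14], applied to all finite projections.

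## II. Granule chains

### A. Unique factorization

A *granule chain* of $C$ over a lattice $\Lambda$ is a series
$$1=C^0\le C^1\le\dots\le C^r=C$$
of closed $\Lambda$-invariant normal subgroups, with $\Lambda$-equivariant isomorphisms of topological groups $C^i/C^{i-1}\cong\Gamma_i^\Lambda$. The finite groups $\Gamma_i$ are the *granules*.

We say that *unique factorization* holds over $\Lambda$ if there are finite sets $R_1,\dots,R_r$ of finite codewords such that every $x\in C$ has exactly one expression
$$x=\prod_{i=1}^r\ \prod_{\lambda\in\Lambda}\sigma^\lambda g_{i,\lambda},\qquad g_{i,\lambda}\in R_i. \tag{1}$$
The inner product is taken in lexicographic order, and is finite at each site. Thus (1) is a bijective finite-window encoder. By compactness, its inverse also has a finite window.

The next lemma is a splitting argument of the kind used in [1] and [6].

**Lemma 1 (representatives).** A granule chain over $\Lambda$ gives unique factorization over $\Lambda$, with $|R_i|=|\Gamma_i|$.

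*Proof.* Put $X=C/C^{j-1}$ and $K=C^j/C^{j-1}=\Gamma_j^\Lambda$. Choose an open normal subgroup $O$ of $X$ such that $k(0)=1$ for all $k\in K\cap O$. Choose representatives $c$ of the cosets of $KO$, including $1$.

For $x=koc$ with $k\in K$ and $o\in O$, put $\rho_0(x)=k(0)$. This is well defined and continuous. Define $\rho:X\to K$ by $\rho(x)(\lambda)=\rho_0(\sigma^{-\lambda}x)$. Then $\rho$ is equivariant, and $\rho(kx)=k\rho(x)$ for $k\in K$. Hence $Kx\mapsto\rho(x)^{-1}x$ is a continuous equivariant section of $X\to X/K$ that sends $1$ to $1$.

Composing these sections for $j<i$ gives such a section $\Gamma_i^\Lambda\to C^i$. It has a finite window, so the inputs supported at the origin go to a set $R_i$ of finite words.

The $i$th inner product in (1) represents each coset of $C^{i-1}$ in $C^i$ exactly once. Thus $x$ determines the factors for $i=r,r-1,\dots,1$ in turn. ∎

### B. The growth rate

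For a translation-invariant total order $\prec$ on $\mathbb Z^d$, define the *input group*
$$A_\prec(C)=\{x(0): x\in C,\ x(\gamma)=1\text{ for all }\gamma\prec0\}.$$
The following entropy formulas are standard [15]; we include the short proof.

**Lemma 2 (growth rate).** The limit $q(C)=\lim_N|C_{|[0,N)^d}|^{1/N^d}$ exists, and equals $|A_\prec(C)|$ for every such order. If a symbolwise homomorphism $\pi$ maps $C$ onto $Q$ with kernel $K$, then $q(C)=q(K)q(Q)$.

*Proof.* By compactness there is a finite set $\Phi$ with the following property: if $x\in C$ is trivial on the negative elements of $\Phi$, and $\pi x$ is trivial on $\Phi$, then $x(0)\in A_\prec(K)$.

Let $B=[0,N)^d$, and let $K^B$ be the kernel of $C_{|B}\to Q_{|B}$. Then
$$|K^B|=\prod_{\gamma\in B}\bigl|\{z(\gamma):z\in K^B,\ z\text{ trivial on the sites of $B$ before }\gamma\}\bigr|.$$
Each factor lies between $1$ and $|A|$, and equals $|A_\prec(K)|$ when $\gamma+\Phi\subseteq B$. Hence $|K^B|^{1/N^d}\to|A_\prec(K)|$. Taking $\pi$ trivial proves the first claim. The second follows from $|C_{|B}|=|K^B|\,|Q_{|B}|$. ∎

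The *defect* of $C$ on $\Lambda$ is
$$\delta(\Lambda)=|C[\Lambda]|\,/\,q(C)^{n(\Lambda)}.$$
We say that $C$ *passes the controllability test* if $\delta(\Lambda)=1$ for every lattice $\Lambda$.

## III. Regular time axes

In this section $d\ge1$, and $q=q(C)$.

### A. Existence

A *time axis* is a surjective homomorphism $t:\mathbb Z^d\to\mathbb Z$. After a change of basis, $t$ is the last coordinate. A word is then a sequence of *layers* $x_j\in A^{\mathbb Z^{d-1}}$. In subscripts, an interval of times stands for all sites in those layers.

We call $t$ *regular* for $C$, with memory $m\ge1$, if there is a subgroup $A_+\le A$ of order $q$ such that
$$\{x_0:x\in C,\ x_{-m}=\dots=x_{-1}=1\}=\{x_0:x\in C_{:[0,\infty)}\}=A_+^{\mathbb Z^{d-1}}, \tag{2}$$
and the same holds with time reversed, for a subgroup $A_-$ of order $q$.

The choice of a regular axis plays the role of Noether normalization. The openness argument below is like that for expansive directions [16].

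**Lemma 3 (regular axes).** Any finitely many group codes on $\mathbb Z^d$ have a common regular time axis, with a common memory.

*Proof.* Order $\mathbb Z^d$ by an injective homomorphism $w:\mathbb Z^d\to\mathbb R$. For each code $C$, let $A_+$ be its input group for this order. By compactness there is a finite set $\Phi\subseteq\{w<0\}$ such that $x(0)\in A_+$ whenever $x\in C$ is trivial on $\Phi$. Do the same for $-w$.

By rational approximation, there is a time axis $t$ with the same sign as $w$ on all these finite sets. Let $m\ge1$ bound $|t|$ on them. By shift invariance, the first set in (2) lies in $A_+^{\mathbb Z^{d-1}}$. It contains the second set, which we call $I$.

Let $\prec'$ be a lexicographic order that compares times first. Then $A_{\prec'}(C)\subseteq A_+$, and both groups have order $q$ by Lemma 2. Thus every element of $A_+$ occurs at the origin in an element of $I$ that is trivial at all earlier sites. Multiplying translates of such elements, we can match any finite pattern over $A_+$, one site at a time. Since $I$ is closed, it equals $A_+^{\mathbb Z^{d-1}}$. The reverse direction is symmetric. ∎

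### B. Cylinder trellises

Fix a regular axis. The *state* of $x$ at time $j$ is $(x_{j-m},\dots,x_{j-1})$. The *state code* $S=C_{|[-m,0)}$ and the *branch code* $C_{|[-m,0]}$ are group codes on $\mathbb Z^{d-1}$.

For a lattice $\Delta\le\mathbb Z^{d-1}$ of index $n$, the *cylinder code* $C[\Delta]$ consists of the $\Delta$-invariant words. Its *trellis* is the finite directed graph whose vertices and edges are the $\Delta$-invariant states and branches.

**Lemma 4 (cylinder trellises).**

(a) If $x,y\in C$ have the same state at time $j$, then the word equal to $x$ before $j$ and to $y$ from $j$ on lies in $C$.

(b) The words of $C[\Delta]$ are the bi-infinite paths in its trellis. Every vertex has $q^n$ outgoing and $q^n$ incoming edges.

*Proof.* (a) The word $z=x^{-1}y$ has trivial state at time $j$. By (2), we can match its layers $j,j+1,\dots$ successively by products of words in $C_{:[j,\infty)}$. In the limit we obtain $z'\in C_{:[j,\infty)}$ equal to $z$ from $j$ on. The required word is $xz'$.

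(b) By (a) and closedness, a sequence of layers lies in $C$ if every $m+1$ consecutive layers form a branch. This gives the first claim.

By (2), the layers that can follow a given state form a coset $\prod_\gamma z(\gamma)A_+$. If the state is $\Delta$-invariant, then so is this coset, so $z(\gamma)A_+$ depends only on $\gamma$ modulo $\Delta$. The coset therefore has exactly $q^n$ invariant elements. Incoming edges are counted in the same way. ∎

Let $F_k=F_k(C,\Delta)$ be the set of vertices that can be reached from $1$ in $k$ steps. These are the states at time $0$ of the words in $C[\Delta]$ that are trivial before $-k$. They form an increasing chain of normal subgroups of $S[\Delta]$, with union $F=F(C,\Delta)$. Following [5], we call
$$\Gamma(\Delta)=S[\Delta]/F$$
the *top granule* of the cylinder.

The followers of a vertex form a coset of $F_1$, and the followers of a vertex in $F$ lie in $F$. One time step thus induces a surjective endomorphism $\alpha$ of the finite group $\Gamma(\Delta)$, which is therefore an automorphism.

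### C. The controllability test

Every lattice has the form $\Lambda=\Delta\oplus\mathbb Z(\gamma,N)$, where $\Delta=\Lambda\cap\mathbb Z^{d-1}$ and $N\ge1$. Let $\tau$ denote the action of $\sigma^\gamma$ on $S[\Delta]$ and on $\Gamma(\Delta)$.

**Lemma 5 (defect).**

(a) $\delta(\Lambda)=|\{g\in\Gamma(\Delta):\alpha^Ng=\tau g\}|$. In particular, $\delta(\Lambda)$ is a positive integer.

(b) $C$ passes the controllability test if and only if every $\Gamma(\Delta)$ is trivial.

(c) If $\Lambda'\subseteq\Lambda$ are lattices, then $\delta(\Lambda)\le\delta(\Lambda')$.

*Proof.* (a) Let $P$ be the adjacency matrix of the trellis. The words of $C[\Lambda]$ correspond to the paths of length $N$ from some vertex $s$ to $\tau s$. Their number is the trace of the operator $f\mapsto P^N(f\circ\tau^{-1})$ on real functions on $S[\Delta]$.

For large $k$, the paths of length $k$ from $s$ end equally often at each vertex of the coset $\alpha^k(sF)$, and nowhere else. So $P^k$ maps every function into the subspace of functions that are constant on cosets of $F$. Since $\tau$ is an automorphism of the trellis, our operator is nilpotent modulo this subspace. On the subspace, it is $q^{nN}$ times the permutation operator of $\tau^{-1}\alpha^N$. Taking the trace gives (a), because $n(\Lambda)=nN$.

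(b) This follows from (a). For necessity, take $\gamma=0$ and let $N$ be the order of $\alpha$.

(c) By the Smith normal form, it suffices to compare $\Lambda=\langle\lambda_1,\dots,\lambda_d\rangle$ with $\Lambda_N=\langle\lambda_1,\dots,\lambda_{d-1},N\lambda_d\rangle$. The words invariant under $\lambda_1,\dots,\lambda_{d-1}$ form a one-dimensional group code under the shift $\lambda_d$. Let $\kappa$ be its growth rate. Applying (a) to this code gives
$$\delta(\Lambda_N)=\bigl(\kappa/q^{n(\Lambda)}\bigr)^N\,|\mathrm{Fix}(\beta^N)|$$
for an automorphism $\beta$ of a finite group. Since $\delta(\Lambda_N)\ge1$ for all $N$, we have $\kappa\ge q^{n(\Lambda)}$. Both factors are then smallest at $N=1$. ∎

We note that
$$|C[\Lambda]|=\kappa^{n(\Lambda)}\text{ for all }\Lambda\quad\Longrightarrow\quad\kappa=q(C). \tag{3}$$
Indeed, $\kappa\ge q$ by (a), and $\kappa\le q$ because $C[N\mathbb Z^d]$ embeds in $C_{|[0,N)^d}$. Both (3) and the bound $\delta\ge1$ hold trivially when $d=0$.

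### D. Uniform controller memory

The trellis of $C[\Delta]$ may have exponentially many states in $n$. Nevertheless, the chain $F_k$ stabilizes after a number of steps that does not depend on $\Delta$. This holds whether or not $C$ passes the test.

**Theorem 1 (uniform controller memory).** Every group code $C$ on $\mathbb Z^d$, $d\ge1$, has a regular time axis and an integer $L$ such that $F_L(C,\Delta)=F(C,\Delta)$ for all lattices $\Delta\le\mathbb Z^{d-1}$.

*Proof.* We may assume that $C$ projects onto $A$ at each site. Take a chief series $1=A_0<\dots<A_s=A$. Let $C_i$ be the image of $C$ over $A/A_i$, and let $K_i$ be the kernel of $C_i\to C_{i+1}$. Choose an axis that is regular for all these codes, with memory $m$.

We argue by descending induction on $i$, starting from the trivial code $C_s$. Write the inductive step as $\pi:C\to Q$, with kernel $K\le M^{\mathbb Z^d}$, where $M$ is a minimal normal subgroup of the alphabet of $C$. Suppose that $L$ works for $Q$. All constants below are independent of $\Delta$.

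*Step 1: lifting with bounded delay.* The codes
$$\{x_{|[-m,0]}:x\in C,\ \pi x\text{ trivial on }[-m-r,r]\}$$
decrease with $r$. By compactness, their intersection is the branch code of $K$. By Fact 1, we may fix $r$ for which the displayed code equals this branch code.

We claim that every $y\in Q[\Delta]$ that is trivial before time $j$ has a preimage in $C[\Delta]$ that is trivial before $j-r$.

Take any preimage $x\in C$. By the choice of $r$, its state at time $j-r$ is the state of a word of $K$. Dividing by that word and using Lemma 4(a), we obtain a preimage that is trivial before $j-r$. All such preimages form a $\Delta$-invariant coset of $K_{:[j-r,\infty)}$.

Now choose the layers successively. Given invariant earlier layers, the possible next layers of a preimage form an invariant coset of $A_+(K)^{\mathbb Z^{d-1}}$. As in Lemma 4(b), this coset has an invariant element. The limit is the required preimage.

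*Step 2: a recursion in the trellis of $K$.* Put $b=m+r$. Let $D_k$ be the group of states at time $0$ of the words $z\in C[\Delta]$ such that
$$z\text{ is trivial before }-k,\qquad \pi z\text{ is trivial from }-b\text{ on}.$$
For such a word, $z_{|[-m,0]}$ is a branch of $K$. So the $D_k$ form an increasing chain in the vertex group $V$ of the trellis of $K[\Delta]$. For $D\subseteq V$, write $E(D)$ for the set of followers of $D$ in that trellis.

Multiplying $z$ by a word of $K[\Delta]$ that is trivial before $0$, we can obtain any follower as its state at time $1$. Hence $E(D_k)\subseteq D_{k+1}$.

Put $k_0=b+1+L+r$. We claim that
$$D_{k+1}=D_{k_0}\,E(D_k)\qquad(k\ge k_0). \tag{4}$$
We have just shown one inclusion. For the other, let $z$ represent an element of $D_{k+1}$. By the inductive hypothesis and Lemma 4(a), some $y\in Q[\Delta]$ is trivial before $-b-1-L$ and equals $\pi z$ from $-b-1$ on. By Step 1, it has a preimage $z'\in C[\Delta]$ that is trivial before $-k_0$. The state of $z'$ at time $0$ lies in $D_{k_0}$.

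The word $z'^{-1}z$ is trivial before $-k-1$, and its image is trivial from $-b-1$ on. So its state at time $-1$ lies in $D_k$, and its state at time $0$ lies in $E(D_k)$. This proves (4).

*Step 3: there is a constant $c$ such that $D_k=D_{k_0+c}$ for all $k\ge k_0+c$.* This is clear if $K=1$. Otherwise $K$ projects onto $M$ at each site, since its projection is a normal subgroup of the alphabet.

Suppose first that $M$ is an elementary abelian $p$-group. Put $H=\mathbb Z^{d-1}/\Delta$. The vertex and edge groups of the trellis of $K[\Delta]$ are modules over the commutative ring $\mathbb F_p[H]$. The initial-vertex map is onto, and its kernel $A_+(K)^H$ is free. Free modules over this group algebra are injective, so the map splits.

Composing a splitting with the final-vertex map gives a module endomorphism $\theta$ of $V$ such that $E(D)=\theta D+E(0)$. The submodule $D_{k_0}$ contains $E(0)$, so (4) gives
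$$D_{k_0+i}=D_{k_0}+\theta D_{k_0}+\dots+\theta^iD_{k_0}.$$
Since $V\subseteq(M^m)^H$, the dual of $V$ is generated by $c=m\dim M$ elements. By the Cayley–Hamilton theorem, $\theta$ satisfies a monic polynomial of degree $c$ over $\mathbb F_p[H]$. The sums above are therefore constant for $i\ge c$.

Otherwise $M=\Sigma^h$, with $\Sigma$ nonabelian and simple. By Fact 2, $K$ is a product of diagonal subgroups over a shift-invariant partition of $\mathbb Z^d\times\{1,\dots,h\}$. There are two cases.

- *$K$ has a nontrivial finite word.* The symbols at the origin of the finite words of $K$ form a nontrivial normal subgroup of the alphabet, hence all of $M$. So all classes are finite, and by shift invariance their diameters are bounded. Given a word of $K[\Delta]$, erase it on all classes that do not meet the layers $[-m,0)$. The result lies in $K[\Delta]$, has the same state at time $0$, and is trivial before $-c$, for a constant $c$. Thus $D_c=V$.

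- *$K$ has no nontrivial finite word.* Then every class is infinite. It contains two points with the same second coordinate, and so is invariant under a nonzero translation. Hence $A_\prec(K)=1$. By (2), a word of $K$ that is trivial in the far past is then trivial everywhere. If $z\in C$ is trivial in the far past, its commutator with any word of $K$ is such a word. Thus $D_k$ lies in the center of the state code of $K$. That code is a product of copies of $\Sigma$, so $D_k=1$.

*Step 4: conclusion.* Let $x\in C[\Delta]$ be trivial in the far past. As in Step 2, there is $x'\in C[\Delta]$, trivial before $-k_0$, such that $\pi x'=\pi x$ from $-b$ on. The state of $x'^{-1}x$ at time $0$ lies in some $D_k$, hence in $D_{k_0+c}\subseteq F_{k_0+c}(C,\Delta)$. The state of $x'$ also lies in $F_{k_0+c}(C,\Delta)$, and therefore so does the state of $x$. Thus $k_0+c$ works for $C$. ∎

## IV. Controllability and unique factorization

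### A. The main theorem

As in [5], the decisive step is a count in which an upper and a lower bound meet.

**Theorem 2 (controllability and unique factorization).** Let $C$ be a group code on $\mathbb Z^d$ over any finite group. The following are equivalent.

(a) $|C[\Lambda]|=q(C)^{n(\Lambda)}$ for every lattice $\Lambda$.

(b) $C$ has a granule chain over some lattice.

(c) Unique factorization holds for $C$ over some lattice.

(d) For some lattice $\Lambda$ and finite set $U$, there is a $\Lambda$-equivariant homeomorphism $U^\Lambda\to C$.

(e) There are a lattice $\Lambda_0$ and a radius $\rho$ with the following property. For each lattice $\Lambda\subseteq\Lambda_0$, the code $C[\Lambda]$ is the image of a map on a product of finite sets $\prod_{\gamma\in\mathbb Z^d/\Lambda}U_\gamma$, in which each output symbol depends only on the inputs within distance $\rho$.

When these conditions hold, the chain in (b) may be taken to consist of cross-sections $C_{:J_i}$, for periodic sets $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_{2^d}=\mathbb Z^d$.

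*Proof.* For $d=0$ all statements hold, with the single granule $C$. Let $d\ge1$.

(b)⇒(c) is Lemma 1, and (c)⇒(d) follows from (1). For (d)⇒(e), restrict the homeomorphism to periodic inputs.

(e)⇒(a). Choose a regular axis, a lattice $\Delta\subseteq\Lambda_0\cap\mathbb Z^{d-1}$, and a vertex $s\in S[\Delta]$. Since in-degrees equal out-degrees, $s$ lies on a closed path. So it is the state at time $0$ of a word $x\in C[\Delta\times N\mathbb Z]$. We may take $N$ arbitrarily large, with $(0,N)\in\Lambda_0$.

Let the inputs $u$ and $u'$ encode $x$ and $1$ on this torus. Use $u$ within distance $\rho$ of the layers $[-m,0)$, and $u'$ elsewhere. The resulting codeword has state $s$ at time $0$, and for large $N$ it has a trivial state at some earlier time. Hence $s\in F$, and $\Gamma(\Delta)$ is trivial.

By Lemma 5(a), $\delta=1$ on all sublattices of $\Lambda_0$. By Lemma 5(c), $\delta=1$ on all lattices.

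(a)⇒(b). We construct the chain of cross-sections by induction on $d$. Choose an axis and an integer $L>m$ by Theorem 1. Consider the group code on $\mathbb Z^{d-1}$
$$T=(C_{:[-L,\infty)})_{|[-L,0)}.$$
Restriction to the last $m$ layers is a symbolwise homomorphism $T\to S$. Let $S'$ be its image and $W$ its kernel. By Lemma 4(a), we may identify $W$ with $C_{:[-L,-m)}$.

Let $\Delta\le\mathbb Z^{d-1}$ have index $n$. The group $T[\Delta]$ consists of the paths of length $L$ from $1$, so it has $q^{nL}$ elements. By (3), $q(T)=q^L$.

The image of $T[\Delta]$ is $F_L$, which is all of $S[\Delta]$ by Theorem 1 and Lemma 5(b). Applying the bound $\delta\ge1$ to $W$ and $S$, and then Lemma 2, we obtain
$$q^{nL}=|W[\Delta]|\,|S[\Delta]|\ \ge\ q(W)^nq(S)^n\ \ge\ q(W)^nq(S')^n=q^{nL}.$$
Equality holds throughout, so both $W$ and $S$ pass the controllability test.

By induction, $W$ and $S$ have granule chains of cross-sections, of length $2^{d-1}$, given by periodic sets $J_i^W$ and $J_i^S$. A granule chain over a lattice is also one over any sublattice, so we may use one lattice $\Delta_0$ for both.

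By Lemma 1, the periodic words of $S$ are dense. They all lie in the closed subgroup $S'$, so $S'=S$. Thus every state of $C$ can be reached from $1$ in $L$ steps. Multiplying paths, we see that every state can be reached from every other state in $L$ steps.

By Lemma 4(a), reading the states at the times $jL$ now gives an exact sequence
$$1\longrightarrow W^{\mathbb Z}\longrightarrow C\longrightarrow S^{\mathbb Z}\longrightarrow1,$$
which is equivariant for $\Lambda=\Delta_0\times L\mathbb Z$.

Let $I=\bigcup_j[jL-m,jL)$, and let $\bar I$ be its complement in $\mathbb Z$. The cross-section of $C$ on $J_i^W\times\bar I$ is $(W_{:J_i^W})^{\mathbb Z}$. The cross-section on $(\mathbb Z^{d-1}\times\bar I)\cup(J_i^S\times I)$ is the preimage of $(S_{:J_i^S})^{\mathbb Z}$.

Listing the first family and then the second gives a chain of length $2^d$. Each quotient has the form $(\Gamma^{\Delta_0})^{\mathbb Z}=\Gamma^\Lambda$, where $\Gamma$ is a granule of $W$ or of $S$. ∎

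### B. Realizations on graphs

Let $\mathcal R$ be a normal realization on a finite connected graph with $d$ independent cycles. Its symbol and state alphabets may be any finite groups, and its constraint codes $\mathcal C_v$ are subgroups. Using the test of [5] as the definition, call $\mathcal R$ *controllable* if its behavior has size
$$\kappa=\prod_v|\mathcal C_v|\Big/\prod_e|\mathcal S_e|,$$
where the $\mathcal S_e$ are the state alphabets.

The maximal abelian cover of the graph has deck group $\mathbb Z^d$. The behavior $\tilde{\mathfrak B}$ of the lifted realization is therefore a group code on $\mathbb Z^d$. The behaviors of the finite connected abelian covers are the codes $\tilde{\mathfrak B}[\Lambda]$.

**Corollary 1 (abelian covers).** All finite connected abelian covers of $\mathcal R$ are controllable if and only if $\mathcal R$ is controllable and unique factorization holds for $\tilde{\mathfrak B}$ over some lattice.

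*Proof.* The first condition says that $|\tilde{\mathfrak B}[\Lambda]|=\kappa^{n(\Lambda)}$ for all $\Lambda$. By (3) and Theorem 2, it implies the second. Conversely, unique factorization gives $|\tilde{\mathfrak B}[\Lambda]|=q^{n(\Lambda)}$, and controllability of $\mathcal R$ gives $q=\kappa$. ∎

In this case, the single encoder (1) serves all abelian covers above a fixed one. The granules belong to regions of the cover, so this is consistent with the failure of factorization over the fragments of a general graph noted in [5].

### C. Direct factors and decidability

Kari [17] conjectured that a direct factor of a full shift on $\mathbb Z^d$ becomes conjugate to a full shift after blocking. Meyerovitch [18] proved that such a factor has the periodic point counts of a full shift. For group codes, we obtain Kari's conclusion under a weaker hypothesis.

**Corollary 2 (retracts).** If a group code is a retract of a full shift, and in particular if it is a direct factor of one, then some blocking of it is conjugate to a full shift.

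*Proof.* A retract has a finite-window encoder with a continuous shift-equivariant right inverse. This encoder maps the $\Lambda$-invariant inputs onto $C[\Lambda]$, so (e) holds. A direct factor is a retract because the complementary factor has a fixed point. ∎

**Corollary 3 (decidability).** For a group code given by finitely many forbidden patterns, it is decidable whether the conditions of Theorem 2 hold.

*Proof.* Run two searches. The first looks for a lattice with $|C[\Lambda]|\ne|C[\mathbb Z^d]|^{n(\Lambda)}$. The second looks for local rules defining a homeomorphism as in (d) and its inverse. By compactness, correct rules can be certified on the locally admissible patterns of some finite size. By (3) and Theorem 2, exactly one search stops. ∎

### D. Examples

**Example 1 (failure of the test).** Let $C$ consist of the binary edge labelings of the square grid with even parity at each vertex. Its finite words are dense. On a torus with $n$ vertices it is the cycle space, which has $2^{n+1}$ words. Hence $C$ fails the test, and its tail-biting codes have no encoders with uniformly bounded windows.

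**Example 2 (blocking is necessary).** Fix $N\ge1$, and let $\sigma_1,\sigma_2$ be the unit shifts of $\mathbb Z^2$. Put $u=\sigma_1^N-1$ and $v=\sigma_2^N-1$, and define
$$\Theta=\begin{pmatrix}uv&-u^2\\ v^2&-uv\end{pmatrix},\qquad C=\{x\in(\mathbb Z_4^2)^{\mathbb Z^2}:\Theta x=2x\}.$$

On a torus with $n$ sites, $\Theta$ is a $2n\times2n$ integer matrix with $\Theta^2=0$. The kernel of $2-\Theta$ on $(\mathbb R/\mathbb Z)^{2n}$ therefore has order $\det(2-\Theta)=4^n$. It is killed by $(2+\Theta)(2-\Theta)=4$, so it may be identified with the tail-biting code. Thus $C$ passes the test.

Suppose that $C$ had a granule chain over $N\mathbb Z^2$. Its first nontrivial granule would contain an element of order 2, giving an injective continuous equivariant homomorphism $\mathbb Z_2^{N\mathbb Z^2}\to C$.

The image of a unit impulse would be a finite word $2h$, where $h=(h_1,h_2)$ is a pair of binary Laurent polynomials. The equation $\Theta h=0$ modulo 2 gives $vh_1=uh_2$, so $h=(uf,vf)$ for some $f$. The sum of all $N\mathbb Z^2$-translates of $h$ is then zero. So the all-ones input lies in the kernel, a contradiction.

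Every lattice of index at most $b$ contains $b!\,\mathbb Z^2$. Taking $N=b!$ shows that the index needed for a granule chain is not bounded in terms of $d$ and the alphabet.

## V. Conclusion

We have shown that the controllability test on all tori characterizes unique factorization after blocking, for group codes of any dimension over any finite group. The proof reduces the dimension along a regular time axis, and its only commutative algebra is the Cayley–Hamilton theorem.

Example 2 shows that granule chains require blocking. We do not know whether a code that passes the test always has a bijective finite-window encoder of some other form that commutes with every shift.

Corollary 1 concerns abelian covers only. Our construction of a regular axis uses an embedding of the deck group in $\mathbb R$, so nonabelian covers would need a different argument.
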